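# Constant-Depth Decision Trees with Linear Tests for Data of Low Rank-Width

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how large a decision tree for binary data of low rank-width must be if its nodes may test linear functions of the features. We show that the answer depends on the rank-width alone. However its examples are labelled, a classification instance of rank-width $k$ has a parity decision tree of depth at most $k+2$, and this bound is attained for every $k\ge2$. It also has an oblique decision tree of depth at most $2k+3$, which can be computed in polynomial time without a decomposition. Finding a smallest parity tree is fixed-parameter tractable parameterized by rank-width, whereas finding a smallest oblique tree is NP-hard at constant pathwidth. We also show that the smallest consistent circuit and the smallest support set differ in size by at most a function of $k$. Bounded depth extends to all data of bounded merge-width.

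## Introduction

A *classification instance* (CI) is a set $E=E^+\uplus E^-$ of positive and negative examples, each of which assigns 0 or 1 to every feature. Its *incidence graph* $G(E)$ joins each example to the features on which it is 1. Finding a smallest decision tree (DT) for a CI is NP-hard (Hyafil and Rivest 1976). Dabrowski et al. (2024) proved that the problem is fixed-parameter tractable parameterized by the rank-width of $G(E)$.

Low rank-width makes a smallest DT easy to find, but it does not make it small. If the $m$ unit vectors are positive and the zero vector is negative, the rank-width is 1 and every DT has depth at least $m$. A single linear test classifies this instance. Since rank-width is itself defined by linear algebra, it is natural to ask what linear tests achieve on such data in general.

There are two standard kinds of linear test. *Parity DTs* test sums of features modulo 2 (Kushilevitz and Mansour 1993). *Oblique DTs* compare a weighted sum of features with a threshold (Murthy, Kasif, and Salzberg 1994). Our main result covers both (see Theorems 3 and 4).

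> *Every CI of rank-width $k$ has a parity DT of depth at most $k+2$ and an oblique DT of depth at most $2k+3$, regardless of its labels and of its numbers of examples and features.*

The first bound is exact for $k\ge 2$, and the second is optimal up to a factor of $2+o(1)$. In both trees, only the last test on each path depends on the labels. We also prove the following.

- *A smallest parity DT can be found in fixed-parameter time, but finding a smallest oblique DT is NP-hard at constant rank-width* (Theorems 12 and 13).
- *If $\mu$ is the least number of features that determine the labels, then a smallest consistent circuit has between $\mu-1$ and $\mu+2^{O(2^k)}$ gates, and the double exponential is necessary* (Corollary 11).
- *Bounded depth persists for bounded merge-width, and hence for incidence graphs that are planar, of bounded degree, or of bounded twin-width* (Theorem 14).

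To our knowledge, trees with linear tests have not been studied under width parameters of the data. The closest earlier work is as follows. Baum (1988) showed that $\lceil n/m\rceil$ hidden threshold units fit any labelling of $n$ points in general position in $\mathbb R^m$. Binary data of low rank-width is typically far from general position. If every example has exactly two ones, a CI is a 2-edge-coloured graph. Bounded parity depth can then be derived from an acyclic colouring, in the way such colourings are used for homomorphisms (Alon and Marshall 1998) and for covers by induced forests (Axenovich et al. 2018). Our Lemma 7 plays that role for arbitrary, possibly dense, vectors. For loopless binary matroids of bounded tree-width, results of Chun et al. (2017) give a linear map to a space of bounded dimension that is nonzero on every element. We need the stronger property that its fibres are independent. Finally, Blum and Rivest (1992) proved that fitting two halfspaces to unrestricted binary data is NP-hard. We build on their gadgets to obtain hardness at constant pathwidth.

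## Preliminaries

**Classification Problems** We view a CI $E$ with feature set $F$ as a labelled set of $n$ distinct vectors in $\{0,1\}^F$, and we let $m=|F|$. Vectors are over $\mathbb F_2$, except when oblique tests are applied to them. We identify a feature with its unit vector, and a vector with the set of features on which it is 1. For $X\subseteq E$ and $Y\subseteq F$, let $M[X,Y]$ be the matrix with entries $e(f)$ for $e\in X$ and $f\in Y$. A *support set* is a set of features on which no positive example agrees with a negative one. Logarithms are to base 2.

**Graphs and Rank-width** A *decomposition* of $E$ is a rooted binary tree whose leaves are the vertices of $G(E)$. Let $E_b$ and $F_b$ be the examples and features below a node $b$. The *cut-rank* of $b$ is
$$\rho(b)=\operatorname{rk}M[E_b,F\setminus F_b]+\operatorname{rk}M[E\setminus E_b,F_b],$$
with ranks over $\mathbb F_2$. The *width* of the decomposition is $\max_b\rho(b)$. The *rank-width* of $E$ is the least width of a decomposition, which is the usual rank-width of $G(E)$. Rank-width does not increase when vertices are deleted, and it is at most the treewidth plus one (Oum 2008).

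**Proposition 1** (Korhonen and Oum 2026). *If $E$ has rank-width $k$, then a decomposition of width $k$ can be computed in $2^{O(k^2)}(n+m)^{O(1)}$ time.*

**Decision Trees** A DT is a rooted binary tree with a test at every inner node and a label, positive or negative, at every leaf. It *classifies* $E$ if the tests send every example to a leaf with its own label. In a *parity DT*, the tests are linear maps $\mathbb F_2^F\to\mathbb F_2$. In an *oblique DT*, they have the form $\varphi(x)>0$ for a real affine function $\varphi$. The *size* of a DT is its number of nodes. Its *depth* is the largest number of tests on a root-to-leaf path.

**Observation 2.** *Let $X\subseteq E$. If $X\setminus\{0\}$ is linearly independent over $\mathbb F_2$, then one parity test classifies $X$. If $X$ is affinely independent over $\mathbb R$, then one oblique test classifies $X$.*

*Proof.* The values of a linear (affine) function can be prescribed freely on a linearly (affinely) independent set. If $0\in X$ in the first case, we let the outcome 0 stand for its label. □

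## Shallow Trees for Rank-width

This section proves the following two theorems.

**Theorem 3.** *Every CI of rank-width at most $k$ has a parity DT of depth at most $k+2$, which can be computed in $2^{O(k^2)}(n+m)^{O(1)}$ time. For every $k\ge2$, some CI of rank-width at most $k$ has no parity DT of smaller depth.*

**Theorem 4.** *There is a polynomial-time algorithm that, given only a CI $E$, computes an oblique DT for $E$ of depth at most $2k+3$, where $k$ is the rank-width of $E$. For every $k\ge2$, some CI of rank-width at most $k$ has no oblique DT of depth less than $k-\log(k^2+1)$.*

### Informal Description of the Construction

By Observation 2, it suffices to cut $E$ into independent sets with few tests. The labels play no part in this task.

For parity tests, every linear dependency that crosses a cut of the decomposition passes through a boundary space of dimension at most $k$. We find $k+1$ parities that are jointly injective on all these spaces. Every dependency has a cut with exactly two of its examples on one side, and our parities must separate those two.

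For oblique tests, we peel $E$ into small layers so that every set with at most one example per layer is independent. Each layer comes with its own degree of freedom. As in the ham sandwich theorem, one hyperplane can therefore halve all layers at once.

### Boundary Spaces and Preliminary Results

Fix a decomposition of width at most $k$. For a node $b$, let
$$S_b=\operatorname{span}(E_b),\qquad B_b=S_b\cap\operatorname{span}(E\setminus E_b).$$
We call $B_b$ the *boundary space* of $b$. The next lemma is the standard link between cut-rank and matroid connectivity (Oum 2005).

**Lemma 5.** *The span of the leaves below $b$ meets the span of the other leaves in a space of dimension $\rho(b)$. In particular, $\dim B_b\le k$. If $b$ has children $c$ and $d$, then $B_b\subseteq B_c+B_d$.*

*Proof.* The two spans have dimensions $|F_b|+\operatorname{rk}M[E_b,F\setminus F_b]$ and $|F\setminus F_b|+\operatorname{rk}M[E\setminus E_b,F_b]$, and their sum is $\mathbb F_2^F$. This gives the first two claims.

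For the third, write $x\in B_b$ as $x_c+x_d$ with $x_c\in S_c$ and $x_d\in S_d$. Then $x_c=x+x_d\in\operatorname{span}(E\setminus E_c)$, so $x_c\in B_c$. Symmetrically, $x_d\in B_d$. □

**Lemma 6.** *There is a linear map $h:\mathbb F_2^F\to\mathbb F_2^{k+1}$ that is injective on every boundary space. It can be computed from the decomposition in $2^{O(k)}(n+m)^{O(1)}$ time.*

*Proof.* We visit the nodes from the root downwards, two siblings at a time. We keep $h$ defined on the sum $\Sigma$ of the boundary spaces of the visited nodes, and injective on each of these spaces. The boundary space of the root is $\{0\}$.

Let $b$ be a visited node with unvisited children $c$ and $d$. Every visited node $a$ satisfies $E_b\subseteq E_a$ or $E_a\cap E_b=\emptyset$. In both cases $B_a\subseteq\operatorname{span}(E\setminus E_b)$. Hence $\Sigma\cap S_b=B_b$. It follows that every linear extension of $h|_{B_b}$ to $B_c+B_d\subseteq S_b$ is compatible with the values already chosen.

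We build this extension one dimension at a time. Let $U$ be its current domain, initially $B_b$. We maintain that $h$ is nonzero on every nonzero vector of $U\cap(B_c\cup B_d)$. This holds initially because $h$ is injective on $B_b$. Take $v\in(B_c+B_d)\setminus U$. We need $h(v)\ne h(u)$ for every $u\in U$ with $v+u\in B_c\cup B_d$. The vectors $v+u$ are nonzero, so at most $2(2^k-1)$ of the $2^{k+1}$ values are forbidden, and a choice exists.

When all nodes have been visited, we extend $h$ linearly to $\mathbb F_2^F$. □

**Lemma 7.** *Let $h$ be as in Lemma 6. Nonzero examples with a common value of $h$ are linearly independent. Consequently, every $X\subseteq E$ satisfies $|X|\le2^{k+1}\operatorname{rk}(X)+1$.*

*Proof.* Suppose that a nonempty set $C$ of nonzero examples with the same value of $h$ sums to zero. Then $|C|\ge2$. Let $b$ be a lowest node with $|C\cap E_b|\ge2$. Each child of $b$ has at most one member of $C$ below it, so $C\cap E_b=\{e,e'\}$ for two distinct examples.

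The nonzero vector $e+e'$ equals the sum of $C\setminus E_b$, and so it lies in $B_b$. But $h(e+e')=0$, which contradicts injectivity on $B_b$. The bound on $|X|$ follows because $h$ takes at most $2^{k+1}$ values. □

We next construct the instances for which depth $k+2$ is necessary.

**Lemma 8.** *For every $k\ge2$, some CI of rank-width at most $k$ has no parity DT of depth at most $k+1$.*

*Proof.* Let $U$ be the span of $k$ features. For every $(k-1)$-dimensional subspace $Z$ of $U$, take a new feature $p_Z$ and a vector $u_Z\in U\setminus Z$, and let
$$W_Z=Z+\langle p_Z\rangle,\qquad W'_Z=Z+\langle p_Z+u_Z\rangle.$$
Let $\mathcal W$ consist of $U$ and all spaces $W_Z$ and $W'_Z$. For every $W\in\mathcal W$ and every function $g:W\to\{0,1\}$, take a new feature $q_{W,g}$ and add the *block* of examples $q_{W,g}+W$. The example $q_{W,g}+w$ is positive if and only if $g(w)=1$.

*Rank-width.* We build a decomposition by repeatedly uniting two sets of leaves.

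1. Split each block into two cosets of a $(k-1)$-dimensional subspace of $W$. Put the feature $q_{W,g}$ with the half that contains the vector $q_{W,g}$. Assemble each half in any order.
2. Unite the two halves of each block. Then unite all blocks with the same $W$, and add $p_Z$ if $W=W_Z$.
3. For each $Z$, unite the sets of $W_Z$ and $W'_Z$. Then unite all remaining sets and leaves in any order.

A set formed in Step 1 spans at most $k$ dimensions. A set formed in Step 2 lies in the span of $W$ and of features $q_{W,g}$ on which all other leaves vanish. Its span therefore meets the span of the other leaves inside $W$. In Step 3 the intersection likewise lies inside $U$. By Lemma 5, the width is at most $k$.

*Depth.* Suppose that a parity DT of depth at most $k+1$ classifies the instance. By padding, we may assume that all its leaves are at depth $k+1$.

Its root test $\ell$ vanishes on some $W\in\mathcal W$. Indeed, if $\ell$ does not vanish on $U$, let $Z=U\cap\ker\ell$. Then $\ell(u_Z)=1$, so $\ell$ vanishes on $W_Z$ or on $W'_Z$. Fix such a $W$ and consider only its blocks. The root sends each of them entirely into one subtree.

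Call $g$, and its block, *even* or *odd* according to the parity of $|g^{-1}(1)|$. The union of two blocks is an affine space of dimension $k+1$. A parity DT of depth $k$ cuts it into sets of even size. Hence an even block and an odd block cannot enter the same subtree, and so all even blocks enter one subtree $T$.

The tree $T$ has $2^k-1$ inner nodes $t$, with tests $\ell_t$. Given a bit $\sigma_t$ for each of them, let $g_\sigma:W\to\{0,1\}$ be the function computed by $T$ after each $\ell_t$ is replaced by $\ell_t+\sigma_t$. If $T$ classifies the block of $g$, then $g=g_\sigma$ for $\sigma_t=\ell_t(q_{W,g})$. There are $2^{2^k-1}$ even functions and equally many choices of $\sigma$. Therefore $\sigma\mapsto g_\sigma$ is a bijection onto the even functions.

Let $t$ be one of the $2^{k-1}$ lowest inner nodes. Flipping $\sigma_t$ always changes $g_\sigma$. So the two leaves of $t$ have different labels, and for every $\sigma$ some vector of $W$ reaches $t$. The vectors that reach $t$ form a coset of the common kernel $N_t\subseteq W$ of the $k-1$ tests above $t$ in $T$. These $2^{k-1}$ cosets partition $W$ and each has at least two elements. Thus $N_t=\{0,\delta_t\}$, where $\delta_t$ does not depend on $\sigma$.

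The zero function is even, which forces $\ell_t(\delta_t)=0$. So for every $\sigma$, the two vectors that reach $t$ receive the same value. For each nonzero $\delta\in W$, the indicator function of $\{0,\delta\}$ is even, and hence $\delta=\delta_t$ for some $t$. This gives $2^k-1\le2^{k-1}$, which is false for $k\ge2$. □

We now turn to oblique tests. Let $\mathbf 0$ be a dummy feature that is 0 on all examples. We call $E$ *$K$-peelable* if for every $X\subseteq E$ containing a nonzero example, there are $f,g\in F\cup\{\mathbf 0\}$ with
$$1\le|\{e\in X: e(f)\ne e(g)\}|\le K.$$

**Lemma 9.** *Every CI of rank-width at most $k$ is $2^{2k+2}$-peelable.*

*Proof.* Let $K=2^{2k+2}$. If $|X|\le K$, take $g=\mathbf 0$ and any $f$ that is 1 on some example of $X$. Otherwise, let $b$ be a lowest node such that $Y=X\cap E_b$ has more than $K/2$ elements. Then $|Y|\le K$. It suffices to find $f,g\in F_b\cup\{\mathbf 0\}$ that agree on $E\setminus E_b$ but not on $Y$.

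Suppose there is no such pair. Let $r_1$ and $r_2$ be the first and second summands of $\rho(b)$. The matrix $M[E\setminus E_b,F_b]$ has at most $2^{r_2}-1$ distinct nonzero columns, and by assumption the same holds for $M[Y,F_b]$. Hence $\operatorname{rk}(Y)\le r_1+2^{r_2}-1\le2^k-1$. Lemma 7 gives $|Y|\le2^{k+1}(2^k-1)+1\le K/2$, a contradiction. □

**Lemma 10.** *For a $K$-peelable CI, an oblique DT of depth at most $\lceil\log K\rceil+1$ can be computed in polynomial time, without knowledge of $K$.*

*Proof.* Start with $X=E$. While $X$ contains a nonzero example, choose $f,g\in F\cup\{\mathbf 0\}$ that differ on the least positive number of examples in $X$. Remove these examples as the next *layer* $L_i$, and let $a_i(x)=x(f)-x(g)$. If the zero example remains, it forms a last layer with $a_i=1$.

Every layer has at most $K$ examples. The function $a_i$ is $\pm1$ on $L_i$ and 0 on all later layers. So a set with at most one example per layer is affinely independent: given an affine dependency, applying $a_i$ for the first layer involved yields a contradiction.

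We claim that for every $X\subseteq E$, some oblique test sends at most $\lceil|X\cap L_i|/2\rceil$ examples of $X\cap L_i$ to each side, for all $i$ simultaneously. Number the features $1,\dots,m$, and let
$$\psi(x)=2+\sum_{j=1}^m2^jx(j),\qquad C=2^{m+3}.$$
The values of $\psi$ on $E$ are distinct even integers strictly between 0 and $C/2$.

Start with $\varphi=0$ and process the layers from last to first. At layer $i$, let $\varphi'=C\varphi+\psi$, and replace $\varphi$ by $\varphi'+\lambda a_i$ for an odd integer $\lambda$. On later layers the old $\varphi$ has nonzero integer values, so their signs are preserved. On $L_i$ the new values are odd and hence nonzero.

The sign at $e\in L_i$ changes when $\lambda$ passes the breakpoint $-a_i(e)\varphi'(e)$. The breakpoints are even. They are also distinct, since they are congruent to $\pm\psi(e)$ modulo $C$. As $\lambda$ runs through the odd integers, the number of examples of $X\cap L_i$ with positive value therefore moves from some $p$ to $|X\cap L_i|-p$ in steps of at most one. For some $\lambda$ adjacent to a breakpoint it equals $\lfloor|X\cap L_i|/2\rfloor$, and we choose this $\lambda$. This proves the claim. The coefficients grow by $O(m)$ bits per layer, so the test is found in polynomial time.

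Let $K'\le\min(K,n)$ be the largest size of a layer. We apply the claim recursively to depth $\lceil\log K'\rceil$, which creates $O(n)$ nodes. Each resulting set has at most one example per layer, and one more test classifies it by Observation 2. □

### Proof of the Main Results

*Proof of Theorem 3.* Compute a decomposition by Proposition 1 and the map $h$ by Lemma 6. The tree first tests the $k+1$ coordinates of $h$. By Lemma 7 and Observation 2, one further test on each branch completes the classification, and Gaussian elimination finds it. The lower bound is Lemma 8. □

*Proof of Theorem 4.* The algorithm is given by Lemmas 9 and 10. For the lower bound, the cube $\{0,1\}^k$ has rank-width at most $k$ by Lemma 5. For $k\ge2$ there are at most $2^{k^2}$ threshold functions on it (Muroga 1971). Oblique DTs of depth at most $d$ therefore realize at most $2^{(k^2+1)2^d}$ of its $2^{2^k}$ labellings. □

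Theorem 3 also determines circuit size up to an additive term. Let $\mu(E)$ be the size of a smallest support set. Let $\operatorname{cc}(E)$ be the least number of gates in a circuit that classifies $E$, where all Boolean gates with two inputs are allowed.

**Corollary 11.** *Every CI of rank-width at most $k$ satisfies*
$$\mu(E)-1\le\operatorname{cc}(E)\le\mu(E)+2^{O(2^k)}.$$
*Some such CIs satisfy $\operatorname{cc}(E)\ge\mu(E)+2^{\Omega(2^k)}$.*

*Proof.* The output of a circuit with $g$ gates depends on at most $g+1$ features, and these form a support set. This gives the first inequality.

For the second, restrict $E$ to a smallest support set and identify equal examples. This only deletes vertices of $G(E)$, so Theorem 3 gives a parity DT with $s<2^{k+2}$ tests. Following Lupanov (1956), group the features by the set of tests in which they occur. Computing the parities of all groups takes at most $\mu(E)$ gates. Each test is a sum of at most $2^s$ group parities, so $O(s2^s)$ further gates evaluate the tree.

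For the last claim, let $k$ be large and let $p=\lfloor2^{2^k/10}\rfloor$. Take $p$ blocks $q_i+U$, where $U$ is spanned by $k$ features and the $q_i$ are further features. As in Lemma 8, the rank-width is at most $k$. There are $p+k\le2p$ features, so circuits with at most $3p$ gates compute at most
$$(16(5p)^2)^{3p}\le p^{9p}<2^{p2^k}$$
functions. Some labelling therefore needs more than $3p\ge\mu(E)+p$ gates. □

## Learning Smallest Trees

Although both kinds of tree have bounded size, finding a smallest one is tractable for one kind and hard for the other.

**Theorem 12.** *For a CI of rank-width $k$, a parity DT of minimum size, or one of minimum depth, can be computed in $2^{O(k2^k)}(n+m)^{O(1)}$ time.*

*Proof.* Compute a decomposition by Proposition 1. By Theorem 3, an optimal tree has $s<2^{k+2}$ inner nodes. We try all $2^{O(2^k)}$ tree shapes with labelled leaves.

Fix one shape, and let $P\subseteq\mathbb F_2^s$ be the set of vectors of test outcomes that lead to a positive leaf. We seek a linear map $\varphi:\mathbb F_2^F\to\mathbb F_2^s$ such that $\varphi(e)\in P$ holds exactly for the positive examples. Call a linear map on $S_b$ *correct* if it meets this condition on $E_b$. A *record* for $b$ is a linear map $B_b\to\mathbb F_2^s$. It is *valid* if it extends to a correct map on $S_b$.

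At a leaf we have $\dim S_b\le1$, and we find the valid records by enumeration. Let $b$ have children $c$ and $d$. We claim that its valid records are exactly the restrictions to $B_b$ of those linear maps $\chi$ on $B_c+B_d$ whose restrictions to $B_c$ and $B_d$ are valid.

A correct map on $S_b$ restricts to such a $\chi$. Conversely, given $\chi$, take correct maps on $S_c$ and $S_d$ that extend its two restrictions. They agree on $S_c\cap S_d\subseteq B_c\cap B_d$, so they have a common linear extension to $S_b=S_c+S_d$. This extension is correct and agrees with $\chi$ on $B_c+B_d\supseteq B_b$.

There are at most $2^{2ks}$ maps $\chi$ per node. The shape is feasible exactly when the root has a valid record, and backtracking then recovers the tests. □

**Theorem 13.** *Deciding whether a CI has an oblique DT with at most two tests is NP-hard, even if its incidence graph has pathwidth at most 9, and hence rank-width at most 10.*

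*Proof.* We reduce from PARTITION (Karp 1972). Given positive integers $a_1,\dots,a_N$ in binary with sum $2A$, it asks whether some of them sum to $A$.

*A system of inequalities.* Let $x$ be a variable, and let $c$ be a positive integer with binary digits $c_0=1,c_1,\dots,c_l$, most significant first. The *upper chain* for $(x,c)$ uses new variables and consists of $y_0>x$ and
$$y'_j>y_j,\qquad y_{j+1}>y_j+y'_j+c_{j+1}x\qquad(j=0,\dots,l-1).$$
By induction, the feasible values of its *output* $y_l$ are exactly the reals greater than $cx$. The *lower chain* has all inequalities reversed, and its output ranges over the reals less than $cx$.

Our system consists of the following, in this order:

- $s_0>0$;
- for $i=1,\dots,N$: the inequality $x_i>0$, an upper chain for $(x_i,2a_i)$ with output $o_i$, and $s_i>s_{i-1}+o_i$;
- a lower chain for $(z,2A+1)$ with output $o$, and $o>s_N$.

Values of $x_1,\dots,x_N,z$ extend to a solution if and only if
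$$x_1,\dots,x_N>0\quad\text{and}\quad\sum_i2a_ix_i<(2A+1)z.\tag{1}$$
Each inequality $I$ says that the sum of a nonempty set $P_I$ of variables exceeds the sum of a disjoint set $Q_I$.

*The instance.* The features are the variables, three features $\alpha_1,\alpha_2,\beta$, and features $t_{I,1},t_{I,2}$ for every inequality $I$. The examples are listed below. The first row is a gadget of Blum and Rivest (1992).

| | Positive | Negative |
|---|---|---|
| Gadget | $\emptyset$, $\{\alpha_1,\alpha_2\}$, $\{\beta,\alpha_2\}$ | $\{\alpha_1\}$, $\{\alpha_2\}$, $\{\beta\}$, $\{\alpha_1,\alpha_2,\beta\}$ |
| Items | $\{z\}$ | $\{x_1\},\dots,\{x_N\}$ |
| Each $I$ and $j\in\{1,2\}$ | $Q_I\cup\{t_{I,j}\}$, $P_I\cup\{t_{I,j},\alpha_{3-j}\}$ | $P_I\cup\{t_{I,j}\}$ |

Call a variable *active* from its first to its last inequality. At most five variables are active at any inequality. Go through the inequalities in order and create one bag per example, keeping the three examples of each $t_{I,j}$ consecutive. The gadget examples come first, and each item example is placed where its variable is active. A bag contains its example, the active variables, $\alpha_1,\alpha_2,\beta$, and the feature $t_{I,j}$ of the example if it has one. This is a path decomposition with bags of size at most 10.

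*From a partition to a tree.* Let $J_1,J_2$ be a partition of the indices into two sets of sum $A$. For $j=1,2$ we define real weights $w_j$ on the features and extend them additively to sets.

Let $w_j(x_i)=1+\varepsilon$ for $i\in J_j$, let $w_j(x_i)=\varepsilon$ otherwise, and let $w_j(z)=1-\varepsilon$. For small $\varepsilon>0$ this satisfies (1), so it extends to a solution of the system. Choose $w_j(t_{I,j})$ so that
$$w_j(Q_I\cup\{t_{I,j}\})<1<w_j(P_I\cup\{t_{I,j}\})<2.$$
Make $w_j(t_{I,3-j})$ so negative that $w_j<1$ on every example containing this feature. On $(\alpha_1,\alpha_2,\beta)$, let $w_1=(2,-2,2)$ and $w_2=(-2,2,-2)$. An example is now negative exactly when $w_1>1$ or $w_2>1$ on it, so two tests suffice.

*From a tree to a partition.* Consider a DT for the instance with at most two tests. After perturbing its thresholds, no example lies on a test hyperplane. The root has a leaf child. The class of that leaf is covered by two open halfspaces $H_1,H_2$, possibly equal, that contain no example of the other class. By convexity:

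(∗) If two examples of the covered class have the same real sum as two examples of the other class, then no $H_j$ contains both.

Any two of the three positive gadget examples have the same sum as two negative ones. So the covered class is the negative one. Since $\emptyset$ is positive, we can write $H_j=\{x:w_j(x)>1\}$ with $w_j$ linear, and $w_j<1$ on all positive examples.

By (∗), no halfspace contains both $\{\alpha_1\}$ and $\{\alpha_2\}$. We number the halfspaces so that $\{\alpha_j\}\in H_j$. Applying (∗) to $P_I\cup\{t_{I,j}\}$ and $\{\alpha_{3-j}\}$ shows that the former lies in $H_j$. Hence
$$w_j(P_I\cup\{t_{I,j}\})>1>w_j(Q_I\cup\{t_{I,j}\}),$$
so $w_j$ solves the system and satisfies (1).

Let $J_j=\{i:w_j(x_i)>1\}$. Since $w_j(z)<1$, (1) gives $\sum_{i\in J_j}2a_i<2A+1$, that is, $\sum_{i\in J_j}a_i\le A$. Every $\{x_i\}$ is negative, so $J_1\cup J_2$ contains all indices. Both sums therefore equal $A$. □

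## Beyond Rank-width

Merge-width was introduced by Dreier and Toruńczyk (2025). A *merge sequence* of a graph is a sequence of pairs $(\mathcal P_i,R_i)$ with three properties.

- The $\mathcal P_i$ are successively coarser partitions of the vertices, starting with singletons and ending with one part.
- The $R_i$ form an increasing sequence of sets of *resolved* vertex pairs.
- Between any two parts of $\mathcal P_i$, possibly equal, the pairs outside $R_i$ are all edges or all non-edges.

The *radius-$r$ width* of the sequence is the largest number of parts of $\mathcal P_{i-1}$ met by a ball of radius $r$ in the graph formed by $R_i$, over all $i\ge2$. Its minimum over all merge sequences is $\operatorname{mw}_r(G)$. For every fixed $r$, this is bounded on classes of bounded twin-width and on classes of bounded expansion (Dreier and Toruńczyk 2025).

**Theorem 14.** *Let $E$ be a CI.*

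*(a) If $\operatorname{mw}_2(G(E))\le k$, then an oblique DT for $E$ of depth at most $k+\lceil\log k\rceil+2$ can be computed in polynomial time from $E$ alone.*

*(b) If $\operatorname{mw}_4(G(E))\le k$, then $E$ has a parity DT of depth at most $2k+3\log k+6$.*

The counting in (a) is close to the proof by Bonamy and Geniet (2025) that such graphs have linear neighbourhood complexity.

*Proof.* Take a merge sequence of width at most $k$ at the relevant radius. Restrict its partitions to $F$, reverse their order, and remove repetitions and interpolate as necessary. This gives partitions $\mathcal Q_1=\{F\},\dots,\mathcal Q_m$, where $\mathcal Q_t$ arises from $\mathcal Q_{t-1}$ by splitting one part in two. Pick features $u_t$ and $v_t$, one from each new part.

Let $V_t\subseteq\mathbb F_2^F$ consist of the vectors that are constant on every part of $\mathcal Q_t$, and let $V_0=\{0\}$. Then $\dim V_t=t$. The *level* of a nonzero vector is the least $t$ such that $V_t$ contains it. Only one vector has level 1. For $t\ge2$, a vector of $V_t$ has level $t$ exactly when it differs on $u_t$ and $v_t$.

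Fix $t\ge2$. Choose $i$ such that, on $F$, the partition $\mathcal P_{i-1}$ refines $\mathcal Q_t$ and $\mathcal Q_{t-1}$ refines $\mathcal P_i$. We measure distances in $R_i$. A ball of the relevant radius meets at most $k$ parts of $\mathcal P_i$ and at most $k$ parts of $\mathcal Q_t$.

For an example $e$, let $\bar e(f)=1$ if there is an unresolved edge between the parts of $\mathcal P_i$ containing $e$ and $f$, and let $\bar e(f)=0$ otherwise. Then $\bar e\in V_{t-1}$, and $\bar e$ depends only on the part of $\mathcal P_i$ containing $e$. Every feature in $\Delta(e)=\{f:e(f)\ne\bar e(f)\}$ is at distance 1 from $e$.

(a) If $e$ has level $t$, then $\Delta(e)$ is a union of parts of $\mathcal Q_t$ and contains $u_t$ or $v_t$. Both $e$ and $\Delta(e)$ lie within distance 2 of that feature. Given the feature, there are at most $k$ choices for $\bar e$ and $2^k$ for $\Delta(e)$. So every level has at most $k2^{k+1}$ examples.

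Given $X\subseteq E$ with a nonzero example, let $t$ be its largest level. The features $u_t$ and $v_t$ differ on exactly the examples of level $t$ in $X$. For $t=1$, we use any feature together with $\mathbf 0$. Hence $E$ is $k2^{k+1}$-peelable, and Lemma 10 applies.

(b) Let $D$ be the set of sums $e+e'$ of two distinct nonzero examples of equal level. We claim that each level contains at most
$$N=(2k+1)(2k)^24^k$$
vectors of $D$. This is clear for level 1.

Let $x=e+e'\in D$ have level $t\ge2$, where $e$ and $e'$ both have level $t'$. Since $V_{t'-1}$ has index two in $V_{t'}$, we have $t<t'$. With the notation fixed above for $t$, the symmetric difference of $\Delta(e)$ and $\Delta(e')$ is the vector $x+\bar e+\bar e'$, which has level $t$. It is therefore a union of parts of $\mathcal Q_t$ and contains $u_t$ or $v_t$. By symmetry, assume that this feature lies in $\Delta(e)$.

Say that a pair of vertices *captures* $x$ if $e$, $e'$, $\Delta(e)$ and $\Delta(e')$ all lie within distance 4 of the pair. The vector $x$ is determined by $\bar e$, $\bar e'$ and the symmetric difference. So one pair captures at most $(2k)^22^{2k}$ vectors. We show that $2k+1$ pairs capture all of them.

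If $\Delta(e)$ and $\Delta(e')$ intersect, then $\{u_t,v_t\}$ captures $x$. Suppose that they are disjoint. As $t<t'$, the features $u_{t'}$ and $v_{t'}$ lie in one part $C$ of $\mathcal Q_t$. Neither $e$ nor $e'$ is constant on $C$, so both $\Delta(e)$ and $\Delta(e')$ meet $C$. Their union is a union of parts, so it contains $C$.

The part $C$ has a feature within distance 2 of $\{u_t,v_t\}$, so at most $2k$ parts occur in this way. For each part $C$ that occurs, fix one pair of examples $a,a'$ with $C\subseteq\Delta(a)\cup\Delta(a')$. Whenever $x=e+e'$ gives rise to $C$, both $e$ and $e'$ are within distance 2 of $\{a,a'\}$, and so this pair captures $x$. The claim follows.

Let $d=\lfloor\log N\rfloor+1$. We define a linear map $h:\mathbb F_2^F\to\mathbb F_2^d$ on $V_1,V_2,\dots$ in turn, keeping it nonzero on $D$. At step $t$, each vector of $D$ of level $t$ forbids one value for the new basis vector. Since $N<2^d$, a value remains.

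Nonzero examples with the same value of $h$ now have distinct levels, so they are linearly independent. By Observation 2, depth $d+1$ suffices. Finally, $N\le12k^34^k$ gives the stated bound. □

Peelability alone does not suffice for parity tests. Take features $p_1,\dots,p_r$ and $q_{ij}$ for $i<j$, with positive examples $\{p_i,q_{ij}\}$ and negative examples $\{p_j,q_{ij}\}$. This CI is 2-peelable, so it has an oblique DT of depth 2. A parity DT needs, for all $i<j$, a test containing exactly one of $p_i$ and $p_j$. It therefore has at least $\log r$ tests.

## Conclusion

With linear tests, low rank-width bounds the size of the tree itself. Our bounds hold even for random labels, and the tests may involve all features. On such data, a small number of nodes is therefore not by itself evidence that an oblique or parity tree has found structure in the labels.

Several questions remain. The worst-case oblique depth at rank-width $k$ lies between $k-O(\log k)$ and $2k+3$, and we do not know the right constant. Our reduction shows hardness for minimizing the size of an oblique DT, but it does not address depth. Finally, Corollary 11 leaves open whether a smallest consistent circuit can be found exactly in polynomial time when the rank-width is bounded.
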